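\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\adaact}{\textsc{AdaAct}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Convergence Proof for AdaAct and Generalized Adam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of the nonconvex convergence theorem for generalized
Adam, which is due to Chen, Liu, Sun and Hong and is the main guarantee for the
\adaact{} optimizer of Seung, Lee and Ko. The proof applies the descent
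inequality from each iterate to both of its neighbors, and sums after letting
the momentum run out. It needs no extrapolated sequence, no expansion of the
momentum into past gradients, and no estimate of a terminal term. The effective
stepsizes may be random, unbounded and non-monotone. The resulting bound
measures their variation in the maximum norm. Consequently, the number of
parameters in the rate for \adaact{} can be replaced by the number of layer
inputs.
\end{abstract}

\section{Introduction}
Adam~\cite{kingma} and its relatives multiply a moving average of stochastic
gradients by a data-dependent stepsize. Such methods can fail to
converge~\cite{reddi}. Chen et al.~\cite{chen} proved a bound for the whole
family in terms of two quantities: the squared lengths of the scaled gradients
and the variation of the stepsizes. Seung, Lee and Ko~\cite{seung} rest the
convergence of \adaact{}, which computes its stepsizes from activations, on
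this result. They state it for constant momentum as their Theorem~5.1 and prove
it in full.

That proof takes six lemmas and tracks seven error terms. It follows the
objective along an extrapolated sequence, transfers gradients back to the true
iterates, and pays for the transfer by expanding the momentum into multiple sums
over past times.

These steps can be avoided. The displacement $u_t=\theta_t-\theta_{t+1}$ is
itself a moving average, $u_t=\beta u_{t-1}+(1-\beta)w_t$, of vectors $w_t$
close to the scaled gradients. To bound $\ip{\nabla f(\theta_t),w_t}$ from above,
we therefore need upper bounds on the derivatives of $f$ at $\theta_t$ along
$u_t$ and along $-u_{t-1}$. The descent inequality toward $\theta_{t+1}$ gives
the first, and the same inequality toward $\theta_{t-1}$ gives the second. In
both, the function values telescope.

This note contributes the following.
\begin{itemize}[leftmargin=*]
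\item We prove \cite[Theorem~5.1]{seung} from one deterministic lemma. The whole
argument is Appendix~\ref{app:thm}.
\item We obtain the bound with the $\ell_\infty$ norm in place of the $\ell_1$
and $\ell_2$ norms of the stepsize increments. This sharpens the rate for
\adaact{} in \cite[Corollary~5.2]{seung}.
\item We show that a change of weights in the same argument covers the
non-increasing momentum schedules of~\cite{chen}, without their hypothesis of
bounded updates.
\end{itemize}
The stability estimate in~\cite{seung} is a separate result with an independent
proof, and is not considered here.

\section{Related Work}

\paragraph{Extrapolated Sequences.}
The point $z_t=\theta_t+\frac{\beta}{1-\beta}(\theta_t-\theta_{t-1})$ is a
standard tool for heavy-ball methods~\cite{ghadimi,liu,mai,wang}, and it underlies
the analyses of adaptive methods in~\cite{chen,zhou,seung}. We keep two
ingredients of the latter. Our identity~\eqref{eq:w} is a rearrangement of their
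formula for $z_{t+1}-z_t$ (see \cite[Lemma~A.1]{seung}). We also follow them in
pairing the noise with the previous stepsize to obtain a term of mean zero.

\paragraph{Simplified Analyses of Adaptive Methods.}
The closest earlier work is that of Alacaoglu et al.~\cite{alacaoglu}, who
already dispense with $z_t$. They solve the momentum recursion for the gradient
before making any estimate, and we borrow this idea. Their summation by parts
leaves three pieces to bound separately, one of them a terminal term. Their
nonconvex theorem concerns AMSGrad, whose stepsizes are monotone, and assumes
$\beta_1^2<\beta_2$. We apply the idea to the displacement instead of the
momentum, so that our lemma involves no stepsizes at all, and we remove the
terminal term by continuing the recursion. D\'efossez et al.~\cite{defossez}
treat Adam and AdaGrad using the particular form of their denominators, and
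handle the end of the run by giving the last iterates less weight. The results
of these two papers do not cover arbitrary stepsizes.

\paragraph{Comparison with the Previous Iterate.}
The difference $f(\theta_{t-1})-f(\theta_t)$ appears in many analyses of
momentum, both convex~\cite{ghadimi,wang} and nonconvex~\cite{mai,defazio}.
There it comes from a \emph{lower} model of $f$ at $\theta_t$ and is used
together with $z_t$. We use the \emph{upper} model, in place of $z_t$.

\section{Preliminaries}
The task is to minimize a differentiable, possibly nonconvex function
$f:\R^d\to\R$ from stochastic gradients. We write $\norm{\cdot}$ for the
Euclidean norm of a vector and the operator norm of a matrix, and
$[T]=\{1,\dots,T\}$. Quotients, square roots and inequalities of vectors are
taken coordinatewise. If $\nabla f$ is $L$-Lipschitz, integration along a segment
gives the descent inequality
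\begin{equation}\label{eq:descent}
f(y)\le f(x)+\ip{\nabla f(x),y-x}+\tfrac L2\norm{y-x}^2
\qquad(x,y\in\R^d).
\end{equation}

\section{Algorithm}\label{sec:algo}
Fix $\theta_1\in\R^d$ and a momentum factor $\beta\in[0,1)$, called $\beta_1$
in~\cite{seung}. Starting from $m_0=0$, generalized Adam performs the updates
\begin{equation}\label{eq:alg}
m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad
\theta_{t+1}=\theta_t-S_tm_t,\qquad
S_t=\diag(s_t),\quad s_t=\frac{\eta_t}{\sqrt{\hat v_t}}.
\end{equation}
Here $g_t$ is a stochastic gradient, $\eta_t>0$ is the learning rate, and $s_t$
is the effective stepsize. Let $\F_t$ be the history through iteration $t$,
including $g_t$. The vector $\hat v_t>0$ may be any $\F_t$-measurable vector, so
it may depend on the activations of the current minibatch. Note that $\theta_t$
is $\F_{t-1}$-measurable.

\paragraph{\adaact.}
For each input $j$ of each layer, \adaact{} keeps a bias-corrected moving average
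$\widehat V_{t,j}$ of the squared activation. As in the analysis of~\cite{seung},
we take the weight decay to be zero. The method is then~\eqref{eq:alg}, where
the entry of $\sqrt{\hat v_t}$ is $(1-\beta^t)(\widehat V_{t,j}^{1/2}+\epsilon)$
for every weight attached to input $j$. The $d$ coordinates thus fall into $n$
fixed groups, each with a common stepsize, where $n\le d$ counts the inputs of
all layers, including one per layer for the bias.

\section{Analysis of AdaAct}

\subsection{Convergence Analysis}
Write $\nabla_t=\nabla f(\theta_t)$ and $\zeta_t=g_t-\nabla_t$. The assumptions
are those of~\cite{seung}.
\begin{enumerate}[label=\textbf{A\arabic*}.,noitemsep]
\item $\nabla f$ is $L$-Lipschitz with $L>0$, and $f_*:=\inf f>-\infty$.
\item $\norm{\nabla_t}\le H$ and $\norm{g_t}\le H$ for every $t\ge1$.
\item $\E[\zeta_t\mid\F_{t-1}]=0$ for every $t\ge1$.
\end{enumerate}
We have stated A2 and A3 as they are used in the proof in~\cite{seung}. There A2
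is printed for $t>1$ but is also applied to $g_1$, and A3 is phrased as
independence of centered noise.

\begin{theorem}\label{thm:main}
Assume A1--A3. Put $\kappa=\beta/(1-\beta)$,
$\delta_t=\norm{s_t-s_{t-1}}_\infty$, and
\[
C_1=L\,\frac{1+\beta}{1-\beta},\quad
C_2=(2+\kappa)H^2,\quad
C_3=\kappa^2H^2C_1,\quad
C_4=f(\theta_1)-f_*+C_2\E\norm{s_1}_\infty .
\]
For every $T\ge1$, the iterates~\eqref{eq:alg} satisfy
\begin{equation}\label{eq:main}
\E\sum_{t=1}^T\ip{\nabla_t,S_t\nabla_t}\le
\E\left[C_1\sum_{t=1}^T\norm{S_tg_t}^2+C_2\sum_{t=2}^T\delta_t
+C_3\sum_{t=2}^T\delta_t^2\right]+C_4 .
\end{equation}
In particular, let $\gamma_t$ be the infimum of $(s_t)_j$ over all coordinates
$j$ and all histories. Whenever $\sum_{t=1}^T\gamma_t>0$,
\begin{equation}\label{eq:min}
\min_{t\in[T]}\E\norm{\nabla_t}^2\le
\frac{\E\left[C_1\sum_{t=1}^T\norm[\big]{\frac{\eta_tg_t}{\sqrt{\hat v_t}}}^2
+C_2\sum_{t=2}^T\norm{s_t-s_{t-1}}_1
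+C_3\sum_{t=2}^T\norm{s_t-s_{t-1}}^2\right]+C_4}{\sum_{t=1}^T\gamma_t}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:thm}. Inequality~\eqref{eq:min} is
\cite[Theorem~5.1]{seung}, which asks for $C_1,C_2,C_3$ independent of $d$ and
$T$, and $C_4$ independent of $T$. The first sum is printed there with $\eta_1$,
although the proof yields $\eta_t$, as in~\cite{chen}. The printed form follows
from~\eqref{eq:min} when $\eta_t\le\eta_1$ for all $t$, and can fail otherwise
(Appendix~\ref{app:var}).

The proof in~\cite{seung} produces the same $C_2$. Its $C_1$ and $C_3$ grow like
$\kappa^2$ and $\kappa^4$ as $\beta\to1$, against $\kappa$ and $\kappa^3$ here,
though neither pair is smaller for all $L$ and $\beta$. It also uses
$\norm{\nabla f(z_t)}\le H$ at the extrapolated points, whereas we need the
gradient bound only at the iterates.

\subsection{Convergence Rate}
The rate for \adaact{} in~\cite{seung} uses two further assumptions.
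\begin{enumerate}[label=\textbf{A\arabic*}.,start=4,noitemsep]
\item There are constants $c_L,c_U>0$ with $c_L\le\sqrt{\hat v_t}\le c_U$ for all $t$.
\item There is an integer $t_0\ge1$ with $s_t\le s_{t-1}$ for all $t>t_0$.
\end{enumerate}
Again A4 is given in the form in which it is applied in~\cite{seung}. If all
squared activations lie in $[a,b]$ with $a>0$, then so do their weighted averages
$\widehat V_{t,j}$, and A4 holds with $c_L=(1-\beta)(\sqrt a+\epsilon)$ and
$c_U=\sqrt b+\epsilon$.

\begin{corollary}\label{cor:rate}
Assume A1--A5 and let $\eta_t=1/\sqrt t$. For every $T\ge1$, the iterates of
\adaact{} obey
\[
\min_{t\in[T]}\E\norm{\nabla f(\theta_t)}^2\le\frac{Q_1+Q_2\log T}{\sqrt T},
\]
where $Q_1=\frac{c_U}{c_L^2}\bigl(C_1H^2+t_0n(c_LC_2+C_3)\bigr)+c_UC_4$ and
$Q_2=\frac{c_U}{c_L^2}C_1H^2$.
\end{corollary}

The proof of \cite[Corollary~5.2]{seung} gives these expressions with $d$ in
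place of $n$. A dense layer with $k$ inputs and $k$ outputs contributes $k(k+1)$
to $d$ but only $k+1$ to $n$. Appendix~\ref{app:cor} contains the proof.

\section{Conclusions}
Momentum in generalized Adam can be handled by one deterministic inequality,
obtained by applying smoothness toward the next and the previous iterate. What
remains is the usual argument for stochastic gradient descent, with an error
controlled by the stepsize increments. For \adaact{}, the resulting bound also
reflects the sharing of stepsizes among weights.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\begin{lemma}\label{lem:key}
Assume A1. Given any $\theta_1,w_1,\dots,w_T\in\R^d$, set $u_0=0$,
$u_t=\beta u_{t-1}+(1-\beta)w_t$ and $\theta_{t+1}=\theta_t-u_t$. Then
\[
\sum_{t=1}^T\ip{\nabla f(\theta_t),w_t}\le
f(\theta_1)-f_*+\frac{C_1}{2}\sum_{t=1}^T\norm{w_t}^2 .
\]
\end{lemma}

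\begin{proof}
Put $\theta_0=\theta_1$ and continue the recursion with $w_t=0$ for $t>T$. Then
$u_t$ decays geometrically, so $\theta_t$ converges. Let
$p_t=f(\theta_t)-f(\theta_{t+1})$ and $q_t=\norm{u_t}^2$. We have $p_0=q_0=0$,
both $\sum p_t$ and $\sum q_t$ converge, and $\sum p_t\le f(\theta_1)-f_*$.

Inequality~\eqref{eq:descent} with $x=\theta_t$ and $y=\theta_{t\pm1}$ reads
\begin{equation}\label{eq:two}
\ip{\nabla f(\theta_t),u_t}\le p_t+\tfrac L2q_t,\qquad
-\ip{\nabla f(\theta_t),u_{t-1}}\le-p_{t-1}+\tfrac L2q_{t-1}.
\end{equation}
Add $\beta$ times the second inequality to the first, sum over all $t\ge1$, and
divide by $1-\beta$:
\[
\sum_{t=1}^T\ip{\nabla f(\theta_t),w_t}\le
\sum_{t\ge1}p_t+\frac L2\cdot\frac{1+\beta}{1-\beta}\sum_{t\ge1}q_t .
\]
By convexity, $q_t\le\beta q_{t-1}+(1-\beta)\norm{w_t}^2$. Summing this gives
$\sum q_t\le\sum\norm{w_t}^2$, and the claim follows.
\end{proof}

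\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $s_0=0$ and $D_t=S_t-S_{t-1}$, so that $\norm{D_t}=\delta_t$ and
$\delta_1=\norm{s_1}_\infty$. By A2, $\norm{\zeta_t}\le2H$ and, inductively,
$\norm{m_t}\le H$. Multiplying the recursion for $m_t$ by $S_t$ shows that the
displacement $u_t=S_tm_t$ satisfies
\begin{equation}\label{eq:w}
u_t=\beta u_{t-1}+(1-\beta)w_t,\qquad w_t:=S_tg_t+\kappa D_tm_{t-1}.
\end{equation}
So Lemma~\ref{lem:key} applies to every sample path. Since also
$w_t=S_t\nabla_t+S_{t-1}\zeta_t+D_t(\zeta_t+\kappa m_{t-1})$, we have
\begin{align*}
\ip{\nabla_t,w_t}&\ge\ip{\nabla_t,S_t\nabla_t}+\ip{\nabla_t,S_{t-1}\zeta_t}-C_2\delta_t,\\
\tfrac12\norm{w_t}^2&\le\norm{S_tg_t}^2+\kappa^2H^2\delta_t^2 .
\end{align*}
The term in $\delta_t^2$ can be omitted for $t=1$, because $m_0=0$. Inserting
both bounds into the lemma gives
\[
\sum_{t=1}^T\ip{\nabla_t,S_t\nabla_t}+\sum_{t=1}^T\ip{\nabla_t,S_{t-1}\zeta_t}
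\le f(\theta_1)-f_*+C_1\sum_{t=1}^T\norm{S_tg_t}^2
+C_2\sum_{t=1}^T\delta_t+C_3\sum_{t=2}^T\delta_t^2 .
\]
We may assume that the right side of~\eqref{eq:main} is finite. Each term
$\ip{\nabla_t,S_{t-1}\zeta_t}$ is then integrable, as its absolute value is at
most $2H^2(\delta_1+\dots+\delta_{t-1})$. It has mean zero by A3, since
$\nabla_t$ and $S_{t-1}$ are $\F_{t-1}$-measurable. Taking expectations
proves~\eqref{eq:main}. Finally, \eqref{eq:min} follows from
$\ip{\nabla_t,S_t\nabla_t}\ge\gamma_t\norm{\nabla_t}^2$ and
$\norm{\cdot}_\infty\le\norm{\cdot}\le\norm{\cdot}_1$.
\end{proof}

\section{Proof of Corollary~\ref{cor:rate}}\label{app:cor}
\begin{proof}
By A4, the stepsize of each of the $n$ groups lies in $(0,1/c_L]$. Its variation
is at most $(t_0-1)/c_L$ from time $1$ to time $t_0$, and by A5 at most $1/c_L$
afterwards. For $t\ge2$, the quantity $\delta_t$ is at most the sum of the
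absolute increments of the groups, and also at most $1/c_L$. Hence
\[
\sum_{t=2}^T\delta_t\le\frac{t_0n}{c_L},\qquad
\sum_{t=2}^T\delta_t^2\le\frac{t_0n}{c_L^2}.
\]
Moreover, A2 and A4 give
\[
\sum_{t=1}^T\norm{S_tg_t}^2\le\sum_{t=1}^T\frac{H^2}{c_L^2t}\le\frac{H^2}{c_L^2}(1+\log T),
\qquad
\sum_{t=1}^T\gamma_t\ge\sum_{t=1}^T\frac1{c_U\sqrt t}\ge\frac{\sqrt T}{c_U}.
\]
Substitute these into~\eqref{eq:main}, whose left side is at least
$\bigl(\sum_{t\le T}\gamma_t\bigr)\min_{t\in[T]}\E\norm{\nabla_t}^2$.
\end{proof}

\section{Variants of Theorem~\ref{thm:main}}\label{app:var}
The proofs above do not depend on this appendix.

\paragraph{Non-increasing Momentum.}
Replace $\beta$ in~\eqref{eq:alg} by a non-increasing sequence
$\beta_t\in[0,\beta]$, and put $\kappa_t=\beta_t/(1-\beta_t)\le\kappa$.
Identity~\eqref{eq:w} becomes
\[
w_t:=S_tg_t+\kappa_tD_tm_{t-1}=(1+\kappa_t)u_t-\kappa_tu_{t-1}.
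\]
Continue with $w_t=0$ and $\beta_t=\beta_T$ for $t>T$. The numbers
$r_t=\kappa_t-\kappa_{t+1}\ge0$ vanish for $t\ge T$ and sum to at most $\kappa$.
Weighting~\eqref{eq:two} by $1+\kappa_{t+1}$ and $\kappa_t$ and summing gives
\[
\sum_{t=1}^T\ip{\nabla_t,w_t-r_tu_t}\le
\sum_{t\ge1}p_t+\frac L2\sum_{t\ge1}(1+2\kappa_{t+1})q_t
\le f(\theta_1)-f_*+\frac{C_1}2\sum_{t\ge1}q_t .
\]
Convexity gives $(1+\kappa_t)q_t-\kappa_tq_{t-1}\le\norm{w_t}^2$, so
$\sum q_t\le\sum(1+r_t)q_t\le\sum\norm{w_t}^2$. Thus Lemma~\ref{lem:key} holds
with the extra term
$\sum_tr_t\ip{\nabla_t,S_tm_t}\le\kappa H^2\sum_{t=1}^T\delta_t$ on the right.
The rest of the proof is unchanged, and yields Theorem~\ref{thm:main} with
$C_2=(2+2\kappa)H^2$.

In \cite[Theorem~3.1]{chen} the sum multiplying $C_3$ stops at $T-1$. To get that
form, use the bound just proved at horizon $T-1$ and add
$\ip{\nabla_T,S_T\nabla_T}\le H^2\sum_{t=1}^T\delta_t$, which raises $C_2$ to
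$(3+2\kappa)H^2$. The hypothesis of~\cite{chen} that $\norm{S_tm_t}$ is uniformly
bounded is not needed.

\paragraph{The First Stepsize.}
Our $C_4$, like the one in~\cite{seung}, involves the mean of the first stepsize.
For~\eqref{eq:min} this mean need not be finite. At $t=1$, where $w_1=S_1g_1$, use
\[
\tfrac{C_1}2\norm{w_1}^2-\ip{\nabla_1,w_1}\le C_1\norm{S_1g_1}^2+\frac{H^2}{2C_1}
\]
in place of the two bounds following~\eqref{eq:w}. Take expectations first
conditionally on $\F_1$, which fixes $S_1$, and add
$\gamma_1\norm{\nabla_1}^2\le\gamma_1H^2$. This gives~\eqref{eq:min} with the
finite constant $C_4=f(\theta_1)-f_*+H^2/(2C_1)+\gamma_1H^2$.

\paragraph{The Factor $\eta_1$.}
For unrestricted learning rates, $\eta_t$ cannot be replaced by $\eta_1$ in the
first sum of~\eqref{eq:min}. Take $f(x)=x^2/2$, exact gradients, $\beta=0$,
$\theta_1=1$, $\eta_t=2t$ and $\hat v_t=t^2$. Then $s_t=2$ and
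$\theta_{t+1}=-\theta_t$, so A1--A3 hold and the left side equals $1$. The right
side would be $\bigl(4C_1\sum_{t\le T}t^{-2}+C_4\bigr)/(2T)$, which tends to zero.

\end{document}
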